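# Exactly Unbiased Data-Driven Receding Horizon Fault Estimation from Records of Random Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether additive actuator and sensor faults in an unknown linear system can be estimated without bias when the estimator is designed from a finite, noisy, fault-free record. The known transmission-zero conditions for unbiased receding horizon estimation presuppose exact Markov parameters or noise-free design data. We remove this hypothesis for minimal plants of bounded order with Gaussian noise, identified in a stable loop with a recorded white Gaussian reference. The record length $T$ is drawn at random, and bias is averaged over both the record and the online noise. For every law with $\log \mathbb P(T\ge t)=o(t)$, a single design returns a gain with finite variance whose mean is exactly the model-based gain. The design knows neither the plant, the controller, nor the noise covariances. Except for degenerate fault patterns, this tail condition is also necessary, even for nonlinear estimators and data-dependent stopping. In particular, no fixed record length suffices. For finite impulse response plants with actuator faults, pulse tests and a convex prior set, we also find the critical exponential tail rate. It is the squared distance to the nearest *complex* plant with a transmission zero.

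## 1 Introduction

For a linear system with a known model, the possibility of reconstructing a fault signal is decided by the zeros of the subsystem from faults to outputs. Left invertibility determines the necessary delay [9]. Without zeros, a finite window of data suffices despite an unknown initial state [10, 11]. Zeros outside the unit circle can be handled by increasing the delay [12]. When no model is available, one would like the same guarantees from recorded input/output (I/O) data.

Existing data-driven results follow two lines. The first builds the estimator from identified Markov parameters [1–5]. Its basic guarantee is Theorem 1 of Wan, Keviczky, Verhaegen and Gustafsson [1]: their receding horizon (RH) estimate is unbiased when the fault subsystem has no transmission zeros, and asymptotically unbiased when these zeros are stable. Later work gave filters with guaranteed stability [3], integrated detection and estimation schemes [4], and extensions to non-minimum phase plants [5]. The second line works directly with recorded trajectories [6–8]. In particular, Breukelman, Shinohara, Lee and Sandberg [7] recover both zero conditions for multivariable plants from noise-free data.

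To our knowledge, all these guarantees require exact parameters or noise-free design data. The estimator gain is a nonlinear function of the parameters, so even zero-mean identification errors cause bias. The robust designs in [1] trade this bias against variance, but do not eliminate it.

This paper determines when it can be eliminated. Under Assumptions 1–3 below, we prove the following.

1. The zero conditions of [1] hold exactly for an estimator designed from one finite noisy closed-loop record, provided its random length has a subexponential tail (Theorem 1). The rank assumption of [1] on the first nonzero Markov parameter is weakened to left invertibility. With repeated records, the minimum-variance gain is approached without changing the bias (Corollary 1).
2. Except for degenerate fault patterns, no estimator achieves unbiasedness with finite variance on the whole class using a lighter tail (Theorem 2).
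3. For finite impulse response (FIR) plants with actuator faults, a known compact convex parameter set and pulse tests, the critical exponential tail rate is an explicit distance to complex plants with zeros (Theorem 3).

Removing bias by random truncation is an established Monte Carlo technique [13, 14]. It has been applied to smooth functions of a mean [15, 17], and the product series that we use for a reciprocal appears with constant step size in [16, 17]. These methods use independent samples. The multilevel method [15] has polynomial tails, while the series methods must be tuned to the unknown mean and variance. As noted in [17], tuning by a pilot run cannot guarantee finite variance. Here the data form one correlated trajectory, the gain is discontinuous where ranks change, and one design must serve all plants. A link between exponential tails and analyticity was found for Bernoulli factories by Nacu and Peres [18], and our lower bounds are in that spirit.

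Section 2 formulates the problem, and Section 3 treats the model-based estimator. Section 4 gives the data-driven design. Sections 5 and 6 establish the limits on the record length, and Section 7 contains two examples.

## 2 Preliminaries and problem formulation

### 2.1 Notations

The symbol $|\cdot|$ denotes the Euclidean or Frobenius norm, and $\|\cdot\|$ the spectral norm. For a random matrix, $\|X\|_j=(\mathbb E|X|^j)^{1/j}$. The range and Moore–Penrose inverse of $X$ are $\mathcal R(X)$ and $X^+$. The orthogonal projector onto a subspace $\mathcal Z$ is $P_{\mathcal Z}$. Transposition never includes complex conjugation. Positive constants $c$ may change from line to line and may depend on the plant, but not on running indices.

### 2.2 Problem formulation

The plant is
$$
\begin{aligned}
\xi(k+1)&=A\xi(k)+Bu(k)+Ef(k)+Fw(k),\\
y(k)&=C\xi(k)+Du(k)+Gf(k)+v(k),
\end{aligned}\tag{1}
$$
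with $\xi\in\mathbb R^n$, $u\in\mathbb R^{n_u}$ and $y\in\mathbb R^{n_y}$. The noises $w,v$ are independent, white, zero-mean and Gaussian, with unknown covariances $Q\succeq0$ and $R\succ0$.

The fault $f$ is an arbitrary deterministic signal. It has $n_f=n_a+n_s\ge1$ entries, which act on $n_a$ known actuators and $n_s$ known sensors. Thus $E=BS_a$ and $G=DS_a+S_s$, where $S_a$ and $S_s$ are the known selection matrices. The other $n_y-n_s$ sensors are called *healthy*.

**Assumption 1.** The triple $(A,B,C)$ is minimal, and a bound $p\ge\max\{n,1\}$ is known.

**Assumption 2.** The identification record consists of $(y,u,\eta)$, collected with $f=0$ and $u=\mathcal K y+\eta$.

- The finite-order linear time-invariant controller $\mathcal K$ is internally stabilizing. Either $\mathcal K$ is strictly proper or $D=0$.
- The reference $\eta$ is white $\mathcal N(0,I)$ noise, independent of $w,v$.
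- The initial closed-loop state is Gaussian or deterministic, and independent of $(\eta,w,v)$.

The controller need not be known, and $A$ may be unstable. Unlike [1], we use the recorded reference. Controllability of $(A,B)$ takes the place of the range condition (26) in [1].

**Assumption 3.** The fault subsystem $(A,E,C,G)$ is left invertible. Its inherent delay $\tau$ is the least integer such that zero initial state and zero outputs at times $0,\dots,\tau$ force $f(0)=0$.

One has $\tau\le n$ [9]. The relative-degree assumption of [1] implies Assumption 3 with the same $\tau$.

A number $\lambda\in\mathbb C$ is a *transmission zero* if
$$
(A-\lambda I)x+Eg=0,\qquad Cx+Gg=0\tag{2}
$$
for some $(x,g)\ne0$. Observability implies $g\ne0$. Output injection does not change the solutions of (2), so the predictor form in [1] has the same zeros.

Fix a horizon $L$ and a delay $0\le d<L$. Put $z=(y^{\mathrm T},u^{\mathrm T})^{\mathrm T}$. Let $\mathbf z_{k,L}$ and $\mathbf f_{k,L}$ stack $z$ and $f$ over $[k-L+1,k]$, and define $\mathcal I$ by $\mathcal I\mathbf f_{k,L}=f(k-d)$. The online data are independent of the identification experiment. Their initial state and inputs are arbitrary with finite second moments, so feedback is allowed.

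An estimate is *unbiased* if $\mathbb E\hat f(k-d)=f(k-d)$ for all faults, initial states and inputs. The expectation covers both the record and the online data. It is *asymptotically unbiased* if its bias tends to zero uniformly over faults with $\sup_j|f(j)|\le1$.

### 2.3 Closed-loop identification of Markov parameters

Let $M_i$ be the Markov parameters of the closed loop from $\eta$ to $z$, with $M_i=0$ for $i<0$. Set $h=L+p$ and
$$
\theta=(M_0,\dots,M_{h-1}),\qquad \mathbf M(\theta)=[M_{p+i-j}]_{0\le i<L,\;0\le j<h}.
$$
Then $\mathcal R(\mathbf M)$ is the space of all length-$L$ I/O trajectories of the noise-free, fault-free plant. Indeed, starting from rest, any input is produced by $\eta=u-\mathcal Ky$, and any plant state is reached in $p$ steps.

Let $\mathcal F_t$ be generated by the initial closed-loop state and by $(\eta,w,v)$ before time $t$. From the $j$th segment of $h$ samples, form
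$$
X_j=\big(z(jh+i)\,\eta^{\mathrm T}(jh)\big)_{i=0}^{h-1}.
$$
This is $\mathcal F_{(j+1)h}$-measurable. Since $\eta(jh)$ is independent of all other driving variables,
$$
\mathbb E(X_j\mid\mathcal F_{jh})=\theta.\tag{3}
$$

## 3 Model-based receding horizon fault estimation

Define the known matrix $J=I_L\otimes\begin{bmatrix}S_s\\-S_a\end{bmatrix}$. The plant is driven by $u+S_af$, and $S_sf$ is added to its output. Hence
$$
\mathbf z_{k,L}=\mathbf z^0+J\mathbf f_{k,L}+\mathbf n,\qquad \mathbf z^0\in\mathcal R(\mathbf M),\tag{4}
$$
where $\mathbf n$ is linear in the noises inside the window and has zero mean. Set
$$
P=I-\mathbf M\mathbf M^+,\qquad \mathcal G_*=\mathcal I(PJ)^+,\qquad \mathcal Z=\ker(PJ).
$$
The space $\mathcal Z$ consists of the fault sequences that give zero output of the fault subsystem for some initial state. Since $(PJ)^+P=(PJ)^+$, we have $\mathcal G_*\mathbf M=0$ and $\mathcal G_*J=\mathcal I(I-P_{\mathcal Z})$. Therefore
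$$
\mathbb E(\mathcal G_*\mathbf z_{k,L})-f(k-d)=-\mathcal IP_{\mathcal Z}\mathbf f_{k,L}.\tag{5}
$$

**Lemma 1.** *Let Assumptions 1 and 3 hold, and let $d\ge\tau$. The estimate $\mathcal G_*\mathbf z_{k,L}$ has the following properties.*

*(i) If there are no transmission zeros, it is unbiased for all $L\ge\max\{n,d+1\}$. For $L\ge n+d+1$, it is unbiased if and only if there is no nonzero transmission zero.*

*(ii) For fixed $d$ and $L\to\infty$, it is asymptotically unbiased if and only if all transmission zeros satisfy $|\lambda|<1$.*

*(iii) For $d\to\infty$ and $L-d\to\infty$, it is asymptotically unbiased if and only if no transmission zero satisfies $|\lambda|=1$.*

These conditions are known in substance [1, 10–12]. Appendix A proves the form needed here. They are necessary for every estimator, because a fault in $\mathcal Z$ has the same effect on the data as a change of initial state.

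## 4 Data-driven unbiased receding horizon fault estimator

We now construct a random gain whose mean is $\mathcal G_*$.

### 4.1 Polynomial parameterization

Let $e_j(X)\ge0$ be the $j$th elementary symmetric function of the eigenvalues of $X^{\mathrm T}X$, with $e_0=1$. Define
$$
\mathrm{Adj}_j(X)=\sum_{i=0}^{j-1}(-1)^ie_{j-1-i}(X)(X^{\mathrm T}X)^iX^{\mathrm T}.
$$
Both are polynomials in $X$. If $X$ has rank $j$, then $e_j(X)>0$, and Decell's formula [19] gives $X^+=\mathrm{Adj}_j(X)/e_j(X)$.

For each pair $r=(r_1,r_2)$ with $0\le r_1\le r_2\le L(n_y+n_u)$, define the following polynomials in $\theta$:
$$
\begin{aligned}
Y_r&=\big(e_{r_1}(\mathbf M)I-\mathbf M\,\mathrm{Adj}_{r_1}(\mathbf M)\big)J,\\
\Delta_r&=e_{r_2-r_1}(Y_r),\qquad N_r=e_{r_1}(\mathbf M)\,\mathcal I\,\mathrm{Adj}_{r_2-r_1}(Y_r).
\end{aligned}
$$
At the true ranks $r^*=(\operatorname{rank}\mathbf M,\operatorname{rank}[\mathbf M\;\,J])$, the matrix $Y_{r^*}=e_{r_1^*}(\mathbf M)PJ$ has rank $r_2^*-r_1^*$. Thus
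$$
\Delta_r\ge0\ \text{ for all }r,\qquad \Delta_{r^*}>0,\qquad \mathcal G_*=N_{r^*}/\Delta_{r^*}.\tag{6}
$$

Let $a\ge1$ bound the degrees of all $N_r$ and $\Delta_r$, and put $b=ah$. *Stage* $i$ consists of the samples $ib,\dots,(i+1)b-1$. In each monomial, read the first factor from $X_{ai}$, the second from $X_{ai+1}$, and so on. This defines $\hat N_{r,i}$ and $\hat\Delta_{r,i}$. Repeated use of (3) gives
$$
\mathbb E(\hat N_{r,i}\mid\mathcal F_{ib})=N_r,\qquad \mathbb E(\hat\Delta_{r,i}\mid\mathcal F_{ib})=\Delta_r.\tag{7}
$$

### 4.2 Data-driven design

Let the record length $T$ be a positive random integer, independent of all signals, such that
$$
\lim_{t\to\infty}t^{-1}\log\mathbb P(T\ge t)=0.\tag{8}
$$
For example, one can take $\mathbb P(T\ge N+j)=e^{-\sqrt j}$ for $j\ge0$, with any nominal length $N$. Then $\mathbb ET<N+2$, and all moments of $T$ are finite.

With $\varphi_l=-\log\mathbb P(T\ge lb)$, define
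$$
\gamma_i=\sup_{j>i}\Big(\frac{\varphi_j+\log(1+j)}{j}\Big)^{1/2},\qquad
\Gamma_l=\sum_{i<l}\gamma_i,\qquad \varepsilon_l=(\Gamma_l/l)^{1/4}.\tag{9}
$$
The steps $\gamma_i$ tend to zero, as in stochastic approximation, so they are eventually small enough for every plant. They decrease slowly enough for the resulting contraction to outweigh the tail of $T$.

**Algorithm 1** (Data-driven unbiased RH fault estimation)

1. Draw $T$ and collect $T$ fault-free samples.
2. For every pair $r$, start from $\pi_{r,0}=1$ and $\mathcal S_{r,0}=0$. For each complete stage $i$, compute
$$
\mathcal S_{r,i+1}=\mathcal S_{r,i}+\gamma_i\pi_{r,i}\hat N_{r,i},\qquad
\pi_{r,i+1}=\pi_{r,i}(1-\gamma_i\hat\Delta_{r,i}).
$$
3. After $l$ stages, let $\bar\theta_l$ be the average of $X_0,\dots,X_{al-1}$. Let the two entries of $\hat r_l$ count the singular values of $\mathbf M(\bar\theta_l)$ and of $[\mathbf M(\bar\theta_l)\;\,J]$ that exceed $\varepsilon_l$. Put $\mathcal G_l=\mathcal S_{\hat r_l,l}$ and $\mathcal G_0=0$.
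4. Return the gain and the estimate
$$
\hat{\mathcal G}=\sum_{1\le l\le T/b}\frac{\mathcal G_l-\mathcal G_{l-1}}{\mathbb P(T\ge lb)},\qquad
\hat f(k-d)=\hat{\mathcal G}\,\mathbf z_{k,L}.\tag{10}
$$

Besides the record, the algorithm uses only $p,L,d,S_a,S_s$ and the law of $T$.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $T$ be independent of all signals and satisfy (8). Then, for all $L>d\ge0$,*
$$
\mathbb E|\hat{\mathcal G}|^2<\infty,\qquad \mathbb E\hat{\mathcal G}=\mathcal G_*.
$$
*The estimate (10) has finite variance, and its bias equals the model-based bias (5). If Assumption 3 also holds and $d\ge\tau$, then:*

*(i) The estimate is exactly unbiased for all $L\ge\max\{n,d+1\}$ when there are no transmission zeros. For $L\ge n+d+1$, it is exactly unbiased if and only if there is no nonzero transmission zero.*

*(ii) For fixed $d$ and $L\to\infty$, it is asymptotically unbiased if and only if all transmission zeros lie in the open unit disc.*

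*(iii) For $d,L-d\to\infty$, it is asymptotically unbiased if and only if no transmission zero lies on the unit circle.*

The proof is given in Appendices B and C. No limit in the record length is taken in any of these statements.

Among the gains with $\mathcal G[\mathbf M\;\,J]=\mathcal G_*[\mathbf M\;\,J]$, let $\mathcal G_{\rm mv}$ be the one with the least error covariance. In the unbiased case it is the best linear unbiased estimator. By the Gauss–Markov theorem and [1, Theorem 2], it is then the least-squares estimator of [1] with exact parameters.

**Corollary 1.** *Under Assumptions 1 and 2 and condition (8), with $T\ge L$, one can construct from $2K$ independent repetitions of the experiment a gain that has finite variance and the bias (5) for every $K\ge1$. This gain converges to $\mathcal G_{\rm mv}$ in mean square as $K\to\infty$.*

The construction is given in Appendix C.

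**Remark 1.** Once a record has been drawn, the error $\hat{\mathcal G}-\mathcal G_*$ is fixed and generally nonzero. Theorem 1 says that it has no systematic part: the average of $K$ independent designs has mean square error $\mathbb E|\hat{\mathcal G}-\mathcal G_*|^2/K$. This variance depends on the plant and on $L$, and may be very large. We do not claim that Algorithm 1 is competitive in mean square error or computation for short records.

## 5 Necessity of the tail condition

Fix $p,L,d$ and the fault pattern. Let $\mathscr P$ be the class of plants and experiments that satisfy Assumptions 1–3, with no transmission zeros, $\tau\le d$ and $n\le L$. By Theorem 1, Algorithm 1 is unbiased throughout $\mathscr P$.

**Theorem 2.** *Suppose that there are at least $\max\{1,n_a\}$ healthy sensors. Let $T$ be any stopping time of the record, possibly randomized. Let $\hat f(k-d)$ be any measurable function of the stopped record, the randomization and $\mathbf z_{k,L}$. Suppose that, throughout $\mathscr P$, $T$ is almost surely finite and the estimate is unbiased with finite variance. Then*
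$$
\lim_{t\to\infty}t^{-1}\log\sup_{\mathscr P}\mathbb P(T\ge t)=0.
$$

The proof is given in Appendix D. The excluded patterns are degenerate. With fewer than $n_a$ healthy sensors, no plant is left invertible. In the only other excluded case, every sensor is faulty.

Theorems 1 and 2 together give an exact criterion. Let $s(t)\downarrow0$ with $s(1)=1$. For the patterns of Theorem 2, an unbiased finite-variance design with $\mathbb P(T\ge t)\le s(t)$ throughout $\mathscr P$ exists **if and only if** $\log s(t)=o(t)$. In particular, every design with a fixed record length, including the three in [1], fails to be unbiased with finite variance for some plant in $\mathscr P$.

## 6 Critical tail rate under prior knowledge

The obstruction in Theorem 2 comes from plants that are close to losing the zero condition. We now quantify this for FIR plants with faults in all actuators:
$$
y(k)=\sum_{i=0}^{m}H_i\big(u(k-i)+f(k-i)\big)+v(k),\qquad R=I,\quad m\ge1.\tag{11}
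$$
Write $\vartheta=(H_0,\dots,H_m)\in\mathbb R^q$.

A *pulse test* starts from rest and applies a unit pulse to each input in turn, each followed by $m$ zeros. It returns one sample of $\mathcal N(\vartheta,I_q)$. In this section, $T$ counts independent tests and is drawn independently of them. We assume that the limit
$$
\kappa=-\lim_{t\to\infty}t^{-1}\log\mathbb P(T\ge t)\in[0,\infty]
$$
exists.

For $\vartheta\in\mathbb C^q$, put $H(\lambda)=\sum_iH_i\lambda^{m-i}$ and
$$
\rho(\vartheta)=\inf_{\lambda\ne0,\ |g|=1}\ \frac{|H(\lambda)g|}{\big(\sum_{i=0}^m|\lambda|^{2i}\big)^{1/2}},\tag{12}
$$
where $\lambda$ and $g$ are complex. The quotient is the least norm of a complex perturbation of $\vartheta$ that makes $H(\lambda)g=0$. Hence $\rho$ is the distance to the complex plants with a nonzero transmission zero. In particular, it is 1-Lipschitz.

**Theorem 3.** *Let $L\ge mn_u$ and $0\le d<L$. Let $\Theta\subset\mathbb R^q$ be a known compact convex set with nonempty interior, and put $\rho_\Theta=\min_\Theta\rho$.*

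*(i) If $\kappa<\rho_\Theta^2$, there is a gain $\hat{\mathcal G}$, computed from the $T$ tests, with $\sup_\Theta\mathbb E|\hat{\mathcal G}|^2<\infty$, such that $\hat{\mathcal G}\mathbf y_{k,L}-u(k-d)$ is unbiased for every $\vartheta\in\Theta$.*

*(ii) If $\kappa>\rho_\Theta^2$, no estimator based on the tests and $\mathbf z_{k,L}$ is unbiased with finite variance for every $\vartheta\in\Theta$.*

Here $\mathbf y_{k,L}$ stacks the outputs in the window. The proof is given in Appendix E. We make no claim at $\kappa=\rho_\Theta^2$.

## 7 Illustrative examples

**Complex plants determine the rate.** Take $m=2$ and $H(\lambda)=(\lambda^2+1,\ \epsilon\lambda)^{\mathrm T}$. Then
$$
\rho^2=\inf_\lambda\frac{|\lambda^2+1|^2+\epsilon^2|\lambda|^2}{1+|\lambda|^2+|\lambda|^4}=\frac{\epsilon^2}{3}(1+o(1))\qquad(\epsilon\to0),
$$
because the minimizers tend to $\pm\mathrm i$.

For a nearby *real* plant, the first entry has two conjugate roots. A common zero then forces the second entry to be a real multiple of the first. The squared distance to real plants with a zero is therefore $\epsilon^2(1+o(1))$. For small $\epsilon$ and a sufficiently small $\Theta$ around this plant, the real distance overstates the critical rate by a factor close to three.

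**The horizon in Lemma 1.** Theorem 1(i) of [1] is stated for $L\ge\nu+\tau$, where $\nu$ is the observability index. With the usual meaning of $\nu$, this can be too short. Take
$$
A=\begin{bmatrix}0&0\\1&0\end{bmatrix},\quad B=\begin{bmatrix}1\\0\end{bmatrix},\quad C=I_2,\quad D=0,
$$
with a fault in the first sensor. There are no transmission zeros, and $\nu+\tau=1$. For $L=1$, however, the fault cannot be distinguished from the first state. The horizon $L\ge n=2$ of Lemma 1 suffices.

## 8 Conclusions

Under Assumptions 1–3, the transmission-zero conditions for unbiased RH fault estimation do not require exact Markov parameters. One noisy closed-loop record of random length is enough. Apart from degenerate fault patterns, a design valid for all plants with finite variance exists precisely when a subexponential tail of the record length is allowed. For FIR plants with a convex prior set and pulse tests, the critical exponential rate is the squared distance to complex plants with zeros. The corresponding rate for general closed-loop experiments, and designs with small variance for short records, remain open.

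## References

[1] Y. Wan, T. Keviczky, M. Verhaegen, F. Gustafsson. Data-driven robust receding horizon fault estimation. arXiv:1502.07926, 2015 (the version cited here); *Automatica*, 71, 2016.

[2] J. Dong, M. Verhaegen. Identification of fault estimation filter from I/O data for systems with stable inversion. *IEEE Trans. Automat. Control*, 57, 2012.

[3] Y. Wan, T. Keviczky, M. Verhaegen. Fault estimation filter design with guaranteed stability using Markov parameters. *IEEE Trans. Automat. Control*, 63, 2018.

[4] E. Naderi, K. Khorasani. A data-driven approach to actuator and sensor fault detection, isolation and estimation in discrete-time linear systems. *Automatica*, 85, 2017.

[5] C. Yu, M. Verhaegen. Data-driven fault estimation of non-minimum phase LTI systems. *Automatica*, 92, 2018.

[6] G. Fattore, M. E. Valcher. Data-driven methods for dead-beat estimation of actuator faults. *IEEE Trans. Automat. Control*, 71, 2026.

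[7] E. Breukelman, T. Shinohara, J. Lee, H. Sandberg. Data-driven unknown input reconstruction for MIMO systems with convergence guarantees. arXiv:2604.08018, 2026.

[8] E. Breukelman, H. Sandberg. A periodic fundamental lemma and exact input reconstruction. arXiv:2612.18256, 2026.

[9] M. K. Sain, J. L. Massey. Invertibility of linear time-invariant dynamical systems. *IEEE Trans. Automat. Control*, 14, 1969.

[10] S. Kirtikar, H. Palanthandalam-Madapusi, E. Zattoni, D. S. Bernstein. $l$-delay input and initial-state reconstruction for discrete-time linear systems. *Circuits Systems Signal Process.*, 30, 2011.

[11] A. Ansari, D. S. Bernstein. Deadbeat unknown-input state estimation and input reconstruction for linear discrete-time systems. *Automatica*, 103, 2019.

[12] G. Marro, E. Zattoni. Unknown-state, unknown-input reconstruction in discrete-time nonminimum-phase systems: geometric methods. *Automatica*, 46, 2010.

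[13] D. McLeish. A general method for debiasing a Monte Carlo estimator. *Monte Carlo Methods Appl.*, 17, 2011.

[14] C.-H. Rhee, P. W. Glynn. Unbiased estimation with square root convergence for SDE models. *Oper. Res.*, 63, 2015.

[15] J. H. Blanchet, P. W. Glynn. Unbiased Monte Carlo for optimization and functions of expectations via multi-level randomization. *Proc. Winter Simulation Conf.*, 2015.

[16] S. B. Moka, D. P. Kroese, S. Juneja. Unbiased estimation of the reciprocal mean for non-negative random variables. *Proc. Winter Simulation Conf.*, 2019.

[17] N. Chopin, F. R. Crucinio, S. S. Singh. Towards a turnkey approach to unbiased Monte Carlo estimation of smooth functions of expectations. arXiv:2403.20313, 2024.

[18] Ş. Nacu, Y. Peres. Fast simulation of new coins from old. *Ann. Appl. Probab.*, 15, 2005.

[19] H. P. Decell. An application of the Cayley–Hamilton theorem to generalized matrix inversion. *SIAM Rev.*, 7, 1965.

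[20] H. L. Trentelman, A. A. Stoorvogel, M. Hautus. *Control Theory for Linear Systems*. Springer, 2001.

[21] M. Rudelson, R. Vershynin. Hanson–Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.*, 18, 2013.

[22] P. Borwein, T. Erdélyi. *Polynomials and Polynomial Inequalities*. Springer, 1995.

[23] L. Hörmander. *An Introduction to Complex Analysis in Several Variables*, 3rd ed. North-Holland, 1990.

[24] R. M. Range. *Holomorphic Functions and Integral Representations in Several Complex Variables*. Springer, 1986.

[25] I. Andrews, T. B. Armstrong. Unbiased instrumental variables estimation under known first-stage sign. *Quant. Econ.*, 8, 2017.

## Appendix A. Proof of Lemma 1

Index the window by $0,\dots,L-1$, and put $\ell=L-1-d$. We use two standard facts [20, Ch. 7].

- The states from which the output of the fault subsystem can be kept zero for $j$ samples form a subspace that is the same, $\mathcal V$, for all $j\ge n$.
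- There is $F_z$ with $(A+EF_z)\mathcal V\subset\mathcal V$ and $(C+GF_z)\mathcal V=0$.

Let $A_z$ be the restriction of $A+EF_z$ to $\mathcal V$. Its eigenvalues are transmission zeros by (2). The pair $(F_z,A_z)$ is observable, since $F_zA_z^jx=0$ for all $j$ implies $CA^jx=0$ for all $j$.

Let $\mathbf g\in\mathcal Z$ and $L\ge n$. The associated initial state $x$ lies in $\mathcal V$. The input $g(j)-F_zA_z^jx$ gives zero output from zero state. Assumption 3 and induction yield
$$
g(j)=F_zA_z^jx,\qquad 0\le j\le L-1-\tau.\tag{A.1}
$$
Without zeros, $\mathcal V=\{0\}$. With zeros only at the origin, $A_z^n=0$. By (5), this proves sufficiency in (i).

Suppose that no zero lies on the unit circle and that $j_1=L-\tau-n\ge0$. Observability and (A.1) give $|A_z^jx|\le c|\mathbf g|$ for $j\le j_1$. Propagate the stable spectral component forward from time $0$ and the unstable one backward from time $j_1$. For some $\alpha\in(0,1)$, with $c$ independent of $L$ and $d$, this gives
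$$
|g(j)|\le c(\alpha^j+\alpha^{L-1-j})|\mathbf g|,\qquad 0\le j<L.\tag{A.2}
$$
For $j\ge j_1$, the bound holds simply by enlarging $c$.

Take $\mathbf g=P_{\mathcal Z}\mathbf f$ with $\sup_j|f(j)|\le1$. Then
$$
|\mathbf g|^2=\mathbf g^{\mathrm T}\mathbf f\le\sum_j|g(j)|\le c|\mathbf g|,
$$
so $|\mathbf g|\le c$. The bias $|g(\ell)|$ is thus at most $c(\alpha^\ell+\alpha^d)$. If all zeros are stable, (A.1) improves this to $c\alpha^\ell$. This proves sufficiency in (ii) and (iii).

Conversely, let $\lambda\ne0$ and $(x,g)$ satisfy (2), scaled so that $\operatorname{Re}g\ne0$. The sequence $\operatorname{Re}(\lambda^{j-\ell}g)$ lies in $\mathcal Z$ and has bias $-\operatorname{Re}g$. If $|\lambda|\ge1$, it is bounded by $|\lambda|^d|g|$, uniformly in $L$. If $|\lambda|=1$, the bound is also uniform in $d$. This proves necessity in all three parts. ∎

## Appendix B. Lemmas for Theorem 1

For the analysis, continue the experiment indefinitely. By (8) and (9), $\gamma_i\downarrow0$ and
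$$
\Gamma_l\ge l\gamma_{l-1}\ge\big(l(\varphi_l+\log(1+l))\big)^{1/2}.
$$
Also $\Gamma_l=o(l)$ and $l\varepsilon_l^2=(l\Gamma_l)^{1/2}$. Consequently
$$
\varphi_l+\log l=o(\Gamma_l),\qquad \sum_{i<l}\gamma_i^2=o(\Gamma_l),\qquad \varepsilon_l\to0,\qquad \Gamma_l=o(l\varepsilon_l^2).\tag{B.1}
$$

**Lemma 2.** *For every $r$,*
$$
\|\mathcal S_{r,l+1}-\mathcal S_{r,l}\|_4\le e^{-\Delta_r\Gamma_l+o(\Gamma_l)},\qquad \|\mathcal S_{r,l}\|_4\le e^{o(\Gamma_l)}.
$$

*Proof.* Drop the index $r$, and write $\mathbb E_i=\mathbb E(\cdot\mid\mathcal F_{ib})$. Let $x_i$ be the closed-loop state at time $ib$. Choose a norm $|\cdot|_*$ in which the closed-loop state matrix contracts by a factor $\alpha<1$. Put
$$
U_i=e^{|x_i|_*},\qquad Z_i=11(1+|\hat\Delta_i|)^4+|\hat N_i|^4.
$$

Let $\omega_i$ collect the driving variables of stage $i$. It is Gaussian and independent of $\mathcal F_{ib}$, and its law does not depend on $i$. For a fixed integer $j$,
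$$
Z_i\le c(1+|x_i|_*)^j(1+|\omega_i|)^j,\qquad |x_{i+1}|_*\le\alpha|x_i|_*+c|\omega_i|.
$$
Since $(1+t)^je^{\alpha t}=o(e^t)$, there is a constant $c_1$ such that
$$
\mathbb E_iZ_i\le c_1U_i,\qquad \mathbb E_i(Z_iU_{i+1})\le\tfrac14U_i+c_1.\tag{B.2}
$$

If $\gamma_i\le1$, then $(1-\gamma_i\hat\Delta_i)^4$ is bounded both by $Z_i$ and by $1-4\gamma_i\hat\Delta_i+\gamma_i^2Z_i$. Define
$$
V_i=1+4c_1\gamma_i^2U_i,\qquad \mu_i=1-4\gamma_i\Delta+4c_1^2\gamma_i^2.
$$
Choose $i_0$ so that $\gamma_i\le1$ and $\mu_i\ge1/2$ for $i\ge i_0$. For these $i$, equations (7) and (B.2), with $\gamma_{i+1}\le\gamma_i$, give
$$
\begin{aligned}
\mathbb E_i\big[(1-\gamma_i\hat\Delta_i)^4V_{i+1}\big]
&\le1-4\gamma_i\Delta+c_1\gamma_i^2U_i+4c_1\gamma_i^2\big(\tfrac14U_i+c_1\big)\\
&=\mu_i+2c_1\gamma_i^2U_i\le\mu_iV_i.
\end{aligned}
$$

The expectation $\mathbb E(\pi_{i_0}^4V_{i_0})$ is finite, because $\pi_{i_0}$ is a polynomial in Gaussian variables and $x_{i_0}$ is Gaussian. Iteration and (B.1) yield
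$$
\mathbb E(\pi_l^4V_l)\le c\prod_{i_0\le i<l}\mu_i\le e^{-4\Delta\Gamma_l+o(\Gamma_l)}.
$$
For $l\ge i_0$, (B.2) gives
$$
\mathbb E|\gamma_l\pi_l\hat N_l|^4\le c_1\gamma_l^4\,\mathbb E(\pi_l^4U_l)\le\mathbb E(\pi_l^4V_l).
$$
This is the first claim. The second follows by summation, using $\Delta\ge0$ and $\log l=o(\Gamma_l)$. ∎

**Lemma 3.** *For all large $l$, $\mathbb P(\hat r_l\ne r^*)\le c\,e^{-l\varepsilon_l^2/c}$.*

*Proof.* Let $\chi$ stack $z(t)$ and $\eta(t)$ for $t<lb$. It is Gaussian. Closed-loop stability gives $|\mathbb E\chi|\le c$ and $\|\operatorname{cov}\chi\|\le c$, uniformly in $l$. Each entry of $al\,\bar\theta_l$ has the form $\chi^{\mathrm T}\Xi\chi$, with $\Xi$ symmetric, $\|\Xi\|\le1$ and $|\Xi|^2\le al$. By (3), $\mathbb E\bar\theta_l=\theta$.

For a standard Gaussian vector $g$ and a square matrix $W$, the Hanson–Wright inequality [21] states that
$$
\mathbb P(|g^{\mathrm T}Wg-\operatorname{tr}W|>t)\le2\exp\big(-c^{-1}\min\{t^2/|W|^2,\ t/\|W\|\}\big).
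$$
Apply it to the part of $\chi^{\mathrm T}\Xi\chi$ that is quadratic in $\chi-\mathbb E\chi$. The linear part is Gaussian with bounded variance. Therefore
$$
\mathbb P\big(\|\mathbf M(\bar\theta_l)-\mathbf M(\theta)\|\ge\varepsilon\big)\le c\,e^{-l\varepsilon^2/c},\qquad 0<\varepsilon\le1.
$$
For large $l$, all nonzero singular values of $\mathbf M$ and $[\mathbf M\;\,J]$ exceed $2\varepsilon_l$. By Weyl's inequality, a perturbation of norm below $\varepsilon_l$ then leaves both counts correct. ∎

## Appendix C. Proofs of Theorem 1 and Corollary 1

**Theorem 1.** Write $\Delta_*=\Delta_{r^*}>0$. By (7), $\mathbb E\pi_{r^*,i}=\prod_{j<i}(1-\gamma_j\Delta_*)$. Using (7) again, together with (6),
$$
\mathbb E\mathcal S_{r^*,l}=N_{r^*}\sum_{i<l}\gamma_i\prod_{j<i}(1-\gamma_j\Delta_*)
=\mathcal G_*\Big(1-\prod_{j<l}(1-\gamma_j\Delta_*)\Big).
$$
This tends to $\mathcal G_*$, since $\gamma_j\to0$ and $\Gamma_l\to\infty$.

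The matrices $\mathcal G_l$ and $\mathcal S_{r^*,l}$ differ only when $\hat r_l\ne r^*$. By Hölder's inequality, Lemmas 2 and 3, and (B.1),
$$
\|\mathcal G_l-\mathcal S_{r^*,l}\|_2\le2\,\mathbb P(\hat r_l\ne r^*)^{1/4}\sum_r\|\mathcal S_{r,l}\|_4\le e^{-\Delta_*\Gamma_l}
$$
for large $l$. Hence $\mathbb E\mathcal G_l\to\mathcal G_*$. Combining the last bound with Lemma 2 also gives
$$
\|\mathcal G_l-\mathcal G_{l-1}\|_2\le e^{-\Delta_*\Gamma_l+o(\Gamma_l)}.
$$

Because $T$ is independent of the signals,
$$
\sum_{l\ge1}\Big\|\frac{\mathbf 1\{T\ge lb\}}{\mathbb P(T\ge lb)}(\mathcal G_l-\mathcal G_{l-1})\Big\|_2
=\sum_{l\ge1}e^{\varphi_l/2}\|\mathcal G_l-\mathcal G_{l-1}\|_2.
$$
By (B.1), the terms are eventually at most $e^{-\Delta_*\Gamma_l/2}\le l^{-2}$. So (10) converges absolutely in mean square, and
$$
\mathbb E\hat{\mathcal G}=\sum_{l\ge1}\mathbb E(\mathcal G_l-\mathcal G_{l-1})=\mathcal G_*.
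$$

Independence of the online data gives
$$
\mathbb E\hat f(k-d)=\mathcal G_*\mathbb E\mathbf z_{k,L},\qquad
\mathbb E|\hat f(k-d)|^2\le\mathbb E|\hat{\mathcal G}|^2\,\mathbb E|\mathbf z_{k,L}|^2<\infty.
$$
Statements (i)–(iii) now follow from Lemma 1. ∎

**Corollary 1.** Put $\mathbf W=[\mathbf M\;\,J]$ and $P_0=I-\mathbf W\mathbf W^+$. This projector has a representation of the form (6), with denominator $e_{r_2}(\mathbf W)$ and numerator $e_{r_2}(\mathbf W)I-\mathbf W\,\mathrm{Adj}_{r_2}(\mathbf W)$. The proof above used no other property of the polynomials. Algorithm 1 therefore also gives an unbiased finite-variance estimate of $P_0$.

Let $\Omega$ be the second moment of the first $L$ stacked samples of $z$ in the experiment. It is positive definite, because the instantaneous map from $(v,\eta)$ to $z$ is invertible. By (4), a gain with $\mathcal G\mathbf M=0$ has error covariance $\mathcal G\Omega\mathcal G^{\mathrm T}$.

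The gains with $\mathcal G\mathbf W=\mathcal G_*\mathbf W$ are $\mathcal G_*+\Lambda P_0$. The optimality condition $\mathcal G\Omega P_0=0$ gives $\mathcal G_{\rm mv}=\mathcal G_*+\Lambda_*P_0$, where
$$
\Lambda_*=-\mathcal G_*\Omega P_0(P_0\Omega P_0+I-P_0)^{-1}.
$$

From the first $K$ records, average the unbiased estimates of $\mathcal G_*$, $P_0$ and $\Omega$, and substitute them into this formula. Call the result $\hat\Lambda$, replacing it by zero if it is undefined or its norm exceeds $K^{1/4}$. The formula is Lipschitz near the true arguments. The averages have mean square error $O(1/K)$, so they leave a fixed neighborhood with probability $O(1/K)$. Thus $\mathbb E|\hat\Lambda-\Lambda_*|^2=O(K^{-1/2})$.

Let $\bar{\mathcal G}$ and $\bar P_0$ be the averages from the other $K$ records, and use the gain $\bar{\mathcal G}+\hat\Lambda\bar P_0$. It has finite variance and mean $\mathcal G_*+(\mathbb E\hat\Lambda)P_0$. Its bias is (5), since $P_0\mathbf W=0$. Its difference from $\mathcal G_{\rm mv}$ is
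$$
(\bar{\mathcal G}-\mathcal G_*)+\hat\Lambda(\bar P_0-P_0)+(\hat\Lambda-\Lambda_*)P_0,
$$
which has mean square $O(K^{-1/2})$. ∎

## Appendix D. Proof of Theorem 2

*Step 1: a family of plants.* Take $Q=0$, $R=I$, $\mathcal K=0$ and zero initial state in the record. Let $\beta$ be a real parameter.

- If $n_a\ge1$, use the static plant in which $n_a$ distinct healthy sensors read the faulty actuator channels with gain $\beta$. All other entries of $D$ are zero.
- If $n_a=0$, use $\xi(k+1)=\xi(k)/2+u_1(k)$. The first faulty sensor reads $\xi$, and one healthy sensor reads $\beta\xi$. All other entries of $C$ and $D$ are zero.

For $0<\beta\le1$, these plants belong to $\mathscr P$ with $\tau=0$. At $\beta=0$, there are an initial state and a fault with $f_1(k-d)=1$ that give zero noise-free output for $u=0$. In the first case, take an actuator fault. In the second, take $f_1=-\xi$.

Generate two independent online windows with $u=0$. The first has this initial state and fault, and the second has zero state and no fault. Let $\psi$ be the difference of the first components of the two estimates, both computed with the same record. Then
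$$
\mathbb E_\beta\psi=1,\qquad \mathbb E_\beta\psi^2<\infty\qquad(0<\beta\le1).
$$
At $\beta=0$, the two windows have the same law.

Suppose the conclusion fails. Then there are $\kappa>0$ and arbitrarily large $t$ such that $\mathbb P_\beta(T\ge t)\le e^{-\kappa t}$ for all $\beta\in(0,1]$. We consider only these $t$.

*Step 2: analytic continuation.* Stack the first $t$ outputs of the record and the outputs of both windows. The result is $\mathbf a+\beta\mathbf g+\mathbf v$, where $\mathbf v$ is standard Gaussian and $\mathbf a,\mathbf g$ depend only on $\eta$. By stability,
$$
|\mathbf g|^2\le c_0\Big(1+\sum_{j<t}|\eta(j)|^2\Big),
$$
with $c_0$ independent of $t$ and $\beta$.

Put $c_2=3c_0n_u/2$. Fix $\beta_0\in(0,1]$ so small that $4c_0(33\beta_0)^2<1$ and $c_2(33\beta_0)^2\le\kappa/8$. Under $\mathbb P_{\beta_0}$, define for complex $\beta$
$$
\mathcal L_\beta=\exp\big((\beta-\beta_0)\mathbf g^{\mathrm T}\mathbf v-\tfrac12(\beta-\beta_0)^2|\mathbf g|^2\big).
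$$
For real $\beta$, this is the likelihood ratio. With $x=|\beta-\beta_0|^2\le1/(4c_0)$,
$$
\mathbb E_{\beta_0}|\mathcal L_\beta|^2=\mathbb Ee^{x|\mathbf g|^2}\le e^{c_0x}(1-2c_0x)^{-n_ut/2}\le e^{2c_2tx}.
$$

The variable $\psi\mathbf 1\{T<t\}$ uses only the first $t$ samples of the record. By the Cauchy–Schwarz inequality and Morera's theorem,
$$
\Psi(\beta)=1-\mathbb E_{\beta_0}\big(\psi\mathbf 1\{T<t\}\mathcal L_\beta\big)
$$
is holomorphic near the disc $|\beta|\le32\beta_0$. It is real on the real axis. Exchanging the two windows at $\beta=0$ shows that $\Psi(0)=1$.

Choose $M\ge1+(\mathbb E_{\beta_0}\psi^2)^{1/2}$ so large that the measurable set
$$
\mathcal E=\{\beta\in(0,\beta_0]:\mathbb E_\beta\psi^2\le M^2\}
$$
has measure at least $\beta_0/2$. Neither $M$ nor $\mathcal E$ depends on $t$. On $\mathcal E$, we have $\Psi(\beta)=\mathbb E_\beta(\psi\mathbf 1\{T\ge t\})$. Hence
$$
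|\Psi|\le Me^{-\kappa t/2}\ \text{ on }\mathcal E,\qquad |\Psi|\le Me^{\kappa t/8}\ \text{ on }|\beta|\le32\beta_0.
$$

*Step 3: extrapolation to zero.* Remez's inequality [22, Sec. 5.1] implies the following. A real polynomial of degree at most $j$, bounded by $1$ on a subset of at least half the measure of an interval, is bounded by $8^j$ on that interval.

Apply this on $[0,\beta_0]$ to the Taylor polynomial of $\Psi$ at $0$ of degree $j=\lfloor\kappa t/8\rfloor$. By Cauchy's estimates, the remainder on this interval is at most $Me^{\kappa t/8}32^{-j}$. Therefore
$$
1\le8^jM\big(e^{-\kappa t/2}+32^{-j}e^{\kappa t/8}\big).
$$
The right side tends to zero, because $\log8<4$ and $\log4>1$. This is a contradiction. ∎

## Appendix E. Proof of Theorem 3

Let $\mathbf g$ stack $u+f$ over the window and the $m$ preceding instants. The preceding values represent the initial state. Then
$$
\mathbf y_{k,L}=\mathbf T(\vartheta)\mathbf g+\mathbf v,
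$$
where $\mathbf T$ is linear in $\vartheta$. Let $\mathcal I'$ select the block of $\mathbf g$ at time $k-d$.

If $\bar X_t$ is the mean of $t$ tests and $\zeta\in\mathbb C^q$, Gaussian integration gives
$$
\mathbb Ee^{\zeta^{\mathrm T}\bar X_t-\zeta^{\mathrm T}\zeta/(2t)}=e^{\zeta^{\mathrm T}\vartheta},\qquad
\big\|e^{\zeta^{\mathrm T}\bar X_t-\zeta^{\mathrm T}\zeta/(2t)}\big\|_2=|e^{\zeta^{\mathrm T}\vartheta}|\,e^{|\zeta|^2/(2t)}.\tag{E.1}
$$

**Part (i).** *Step 1: a holomorphic gain.* On the convex open set
$$
\mathcal U=\{\vartheta\in\mathbb C^q:\operatorname{dist}(\vartheta,\Theta)<\rho_\Theta\},
$$
we have $\rho>0$. By (12) and its limits as $\lambda\to0$ and $\lambda\to\infty$, the matrix $H_0$ and all $H(\lambda)$, $\lambda\in\mathbb C$, are injective there.

We claim that $\mathbf T$ is injective on $\mathcal U$. Realize (11) with its last $m$ inputs as the state, which has dimension $mn_u\le L$. If $\mathbf T\mathbf g=0$, the initial state lies in the subspace $\mathcal V$ of Appendix A, taken over $\mathbb C$. An eigenvector of $A_z$ would have the form $(\lambda^{m-1}g,\dots,g)$ with input $\lambda^mg$ and $g\ne0$. It would give $H(\lambda)g=0$. So $\mathcal V=\{0\}$, and injectivity of $H_0$ then gives $\mathbf g=0$.

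Let $\mathbf T_j=E_j\mathbf T$ be the maximal square submatrices, with row selectors $E_j$. Their determinants have no common zero in $\mathcal U$. By Cartan's Theorem B [23, Ch. VII], finitely many holomorphic functions without a common zero on a convex domain generate the unit ideal. Thus $\sum_ja_j\det\mathbf T_j=1$ for some holomorphic $a_j$. With $\operatorname{adj}$ denoting the classical adjugate,
$$
\mathcal G(\vartheta)=\mathcal I'\sum_ja_j(\vartheta)\operatorname{adj}(\mathbf T_j(\vartheta))E_j
$$
is holomorphic and satisfies $\mathcal G\mathbf T=\mathcal I'$ on $\mathcal U$.

*Step 2: a mixture of exponentials.* Choose $\kappa'$ and $\rho_0>0$ with $\kappa<\kappa'<\rho_0^2<\rho_\Theta^2$. Choose a smoothly bounded convex domain $\mathcal D$ that contains the complex $\rho_0$-neighborhood of $\Theta$ and has its closure in $\mathcal U$.

The Cauchy–Leray formula for convex domains [24, Ch. IV] provides a finite matrix-valued complex measure $\mu$ such that
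$$
\mathcal G(\vartheta)=\int_{\partial\mathcal D}\big(\nu_\zeta^{\mathrm T}(\zeta-\vartheta)\big)^{-q}\mu(d\zeta),\qquad\vartheta\in\mathcal D.
$$
Here $\nu_\zeta$ is the complex conjugate of the outer unit normal at $\zeta$. For $\vartheta\in\Theta$, convexity gives $\operatorname{Re}\nu_\zeta^{\mathrm T}(\zeta-\vartheta)\ge\rho_0$.

We use the identity
$$
x^{-q}=\int_0^\infty\frac{s^{q-1}}{(q-1)!}e^{-sx}\,ds,\qquad\operatorname{Re}x>0.
$$
Its case $q=1$ underlies the classical unbiased estimator of a reciprocal normal mean; see [25]. Put $t_s=\lceil s/\rho_0\rceil$ and
$$
W(s,\zeta)=\frac{\mathbf 1\{T\ge t_s\}}{\mathbb P(T\ge t_s)}
\exp\Big(s\nu_\zeta^{\mathrm T}(\bar X_{t_s}-\zeta)-\frac{s^2\nu_\zeta^{\mathrm T}\nu_\zeta}{2t_s}\Big).
$$
Define
$$
\hat{\mathcal G}=\operatorname{Re}\int_{\partial\mathcal D}\int_0^\infty\frac{s^{q-1}}{(q-1)!}W(s,\zeta)\,ds\,\mu(d\zeta).
$$
Only $s\le\rho_0T$ contributes, so only the available tests are used.

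Since $\mathbb P(T\ge t)\ge c^{-1}e^{-\kappa't}$, equation (E.1) gives, uniformly on $\Theta$,
$$
\|W(s,\zeta)\|_2\le c\exp\Big(-s\rho_0+\frac{s^2}{2t_s}+\frac{\kappa't_s}{2}\Big)
\le c\exp\Big(-\frac{s(\rho_0^2-\kappa')}{2\rho_0}\Big).
$$
Minkowski's inequality now bounds $\|\hat{\mathcal G}\|_2$ uniformly on $\Theta$. Fubini's theorem and (E.1) give $\mathbb E\hat{\mathcal G}=\operatorname{Re}\mathcal G(\vartheta)$. As $\mathbf T(\vartheta)$ is real, $(\mathbb E\hat{\mathcal G})\mathbf T(\vartheta)=\mathcal I'$. This proves (i).

**Part (ii).** Suppose that $\hat f$ is unbiased with finite variance on $\Theta$. By continuity, there is an interior point $\vartheta_0$ of $\Theta$ with $\rho(\vartheta_0)^2<\kappa$. Let $\mathbb E_0$ denote expectation for the plant $\vartheta_0$ with online signals $u=0$ and $\mathbf g=0$.

For complex $\delta=\vartheta-\vartheta_0$ and complex $\mathbf a$, define
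$$
\Psi(\vartheta,\mathbf a)=\mathbb E_0\Big[\hat f\,\exp\Big(T\delta^{\mathrm T}(\bar X_T-\vartheta_0)-\tfrac T2\delta^{\mathrm T}\delta+\mathbf a^{\mathrm T}\mathbf y_{k,L}-\tfrac12\mathbf a^{\mathrm T}\mathbf a\Big)\Big].
$$
The exponential has second absolute moment $e^{|\mathbf a|^2}\mathbb Ee^{T|\delta|^2}$, which is locally bounded for $|\delta|^2<\kappa$. Hence $\Psi$ is holomorphic for $|\delta|^2<\kappa$ and all $\mathbf a$.

For real arguments, the exponential is a likelihood ratio. Unbiasedness therefore gives
$$
\Psi(\vartheta,\mathbf T(\vartheta)\mathbf g)=\mathcal I'\mathbf g\tag{E.2}
$$
for all real $\mathbf g$ and all real $\vartheta$ near $\vartheta_0$. By the identity theorem, (E.2) holds for all complex $\mathbf g$ and all complex $\vartheta$ with $|\delta|^2<\kappa$.

Since $\rho(\vartheta_0)^2<\kappa$, this ball contains a complex plant $\vartheta_1$ with $H(\lambda)g=0$ for some $\lambda\ne0$ and $g\ne0$. The sequence $\mathbf g=(\lambda^jg)_j$ satisfies $\mathbf T(\vartheta_1)\mathbf g=0$ and $\mathcal I'\mathbf g\ne0$. So (E.2) gives $\Psi(\vartheta_1,0)\ne0$. Taking $\mathbf g=0$ in (E.2) gives $\Psi(\vartheta_1,0)=0$, a contradiction. ∎
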